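\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Numerical rank and nullspace computations for tall matrices\\ at nearly the cost of least squares, for typical thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
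\maketitle

\begin{abstract}
Randomized preconditioning solves a least-squares problem with a tall $m\times n$ matrix $A$ in about $\nnz(A)+n^3$ operations. Iterative methods that separate small singular values from large ones also pay a power of the inverse relative gap, and this gap is often of order $1/n$. We remove that cost at most thresholds, up to logarithmic factors. For every $A$ and every threshold outside a set of logarithmic measure $\delta$, we can compute the exact numerical rank, project a vector onto the numerical nullspace, or solve the truncated-SVD least-squares problem in $\Ot(\nnz(A)+n^3/\delta^2)$ operations, with probability $0.99$. The cost is polylogarithmic in the accuracy and independent of the condition number. If $\sigma_k>0$ and $|\log(\sigma_j/\sigma_k)|\ge c|j-k|/n$ for all $j$ and a known constant $c>0$, we also compute the $k$th singular triplet in $\Ot(\nnz(A)+n^3)$ operations, with probability $0.9$. The main tool is a recursive polynomial filter, evaluated from small samples of rows, that damps its own sampling noise. The results hold in exact arithmetic and use no fast matrix multiplication. The logarithmic factors are large.
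\end{abstract}

\section{Introduction}
Many computations with a tall matrix $A\in\C^{m\times n}$ depend on cutting its singular values $\sigma_1\ge\dots\ge\sigma_n$ at a threshold. The number of values above the cut is the \emph{numerical rank}, and the right singular vectors below it span the \emph{numerical nullspace}. Truncated-SVD regularization discards this subspace. Total least squares and rational approximation ask for its last vector.

Least squares sets a natural target for the cost of these tasks. Randomized preconditioning \cite{RT08,AMT10} with a sparse embedding \cite{CW17,Coh16} solves least squares to high accuracy in $\nnz(A)+n^3$ operations, up to logarithms. Epperly, Park, \& Nakatsukasa \cite{EPN26} recently carried this approach over to the minimum singular vector. For a relative gap $\gamma\le1$, their RLOBPCG method has a guaranteed cost of about $\nnz(A)/\gamma+n^3/\gamma^2$. They ask whether the link between the gap and the quality of the embedding can be weakened.

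The question matters because small gaps are ordinary. If $n$ singular values are spread evenly over a bounded range, every relative gap has order $1/n$, and the bound above is no better than the $O(mn^2)$ cost of a dense SVD.

This paper shows that such gaps cost only logarithmic factors, anywhere in the spectrum. The method has four steps:
\begin{enumerate}
\item \textbf{Compress.} Sketch $A$ to roughly $n^2$ rows. At a typical threshold, no singular value crosses the cut. This sketch is never factorized, as that would cost $n^4$ operations.
\item \textbf{Mix and precondition.} Apply random Hadamard transforms, and build a preconditioner from a small sample of rows. A fresh sample of roughly $n$ rows now gives an unbiased product with the Gram matrix, with noise spread over all directions.
\item \textbf{Filter.} Combine roughly $n$ such products in a recursion that quickly removes noise in directions far from the threshold.
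\item \textbf{Count or refine.} Estimate traces of the filters to get the rank, or use the filters within iterative refinement to solve shifted systems.
\end{enumerate}

The closest earlier algorithms are those for principal component projection. Frostig et al.\ \cite{FMMS16} and Allen-Zhu \& Li \cite{AL17} reduce this problem to about $\gamma^{-2}$ and $\gamma^{-1}$ ridge regressions, respectively. Jin \& Sidford \cite{JS19} combine rational approximation with variance-reduced row sampling \cite{JZ13}. At a threshold $z$ on the squared singular values, their cost is about
\[
\nnz(A)+\sqrt{\nnz(A)\cdot n\cdot\norm{A}_F^2/\sigma_1^2}\cdot\frac{\sigma_1^2}{z\gamma}.
\]
Garber et al.\ \cite{GHJ16} give related bounds for the dominant singular vector. We reuse the reductions to shifted systems from \cite{FMMS16,JS19}, but solve those systems differently. Existing sketching and trace methods for counting singular values \cite{DPS16,MNSUW18,MN24} give approximate counts or need a substantial gap.

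Several other ingredients have precedents. Our measure of difficulty is a variant of the relative rank of Jirak \& Wahl \cite{JW23}, and step 1 uses a weighted perturbation condition as in \cite{VS93,Wah19}. The mixing argument in step 2 is that of Ailon \& Liberty \cite{AiL09}, applied to a subspace. Sums of inverse gaps govern the noise in Oja's method for the dominant eigenvector \cite{LWLZ18}. Matrix functions are evaluated from fresh random samples in \cite{Cam19,BT24}, and multilevel trace estimation appears in \cite{HT22}. To our knowledge, the filter, its variance bound, and the resulting runtimes are new.

\subsection{Illustrative example}
Let $A$ be a dense $n^2\times n$ matrix with singular values equally spaced in $[1,2]$. Place the threshold halfway between two central singular values. Table~\ref{tab} compares the available bounds. Ours matches the size of the input, up to logarithms. We know of no way to form $A^*A$ this cheaply, even with fast matrix multiplication.

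\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Task & Operations\\
\midrule
Dense SVD & all & $n^4$\\
RLOBPCG guarantee \cite{EPN26} & minimum singular vector & $n^5$\\
Lanczos & extreme singular vector & $n^{3.5}$\\
Variance reduction \cite{GHJ16} & dominant singular vector & $n^{3.25}$\\
Polynomial filtering \cite{AL17} & nullspace projection & $n^4$\\
Variance reduction \cite{JS19} & nullspace projection & $n^{3.5}$\\
This paper & exact rank, projection, any one triplet & $n^3$\\
\bottomrule
\end{tabular}
\caption{Cost bounds for the example, without logarithmic factors.}
\label{tab}
\end{table}

\subsection{Summary of theoretical results}
Throughout, $m\ge n\ge2$, $M\coloneqq A^*A$, and $\lambda_j\coloneqq\sigma_j^2$. The matrix $A$ may be rank-deficient. Its singular vectors are $u_j$ and $v_j$. For a threshold $z>0$, set
\[
\rank_z(A)\coloneqq\#\{j:\lambda_j>z\},\qquad
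\Pi_z\coloneqq\sum_{\lambda_j<z}v_jv_j^*,\qquad
\norm{x}_z^2\coloneqq\norm{Ax}^2+z\norm{x}^2 .
\]

\begin{definition}[Crowding]
The \emph{crowding} at a threshold $z>0$, and at a simple singular value $\sigma_k>0$, are
\[
\Lambda(z)\coloneqq\sum_{j=1}^n\frac{\lambda_j+z}{|\lambda_j-z|}\ge n
\qquad\text{and}\qquad
\Lambda_k\coloneqq\sum_{j\ne k}\frac{\lambda_j+\lambda_k}{|\lambda_j-\lambda_k|}.
\]
\end{definition}

We work in exact arithmetic. Elementary functions and random draws have unit cost, and an $n\times n$ SVD costs $O(n^3)$. The notation $\Ot$ hides a fixed power of $\log(\Lambda/\eps)$. The letters $C$ and $c$ denote positive absolute constants. Our main result is the following.

\begin{theorem}[Rank and nullspace: Runtime]\label{thm:main}
Let $A\in\C^{m\times n}$, $z>0$, and $\eps\in(0,1/2)$, and suppose a number $\Lambda\ge\Lambda(z)$ is given. Each of the following tasks can be completed, with probability at least $0.99$, in
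\[
\Ot\big(\nnz(A)+n\Lambda^2\big)\text{ operations.}
\]
\begin{enumerate}
\item[(a)] Compute $\rank_z(A)$ exactly, reading $A$ once.
\item[(b)] Given $b\in\C^n$ and $\zeta\in\C$ with $|\zeta|=z$, compute $\widehat x$ with $\norm{\widehat x-x}_z\le\eps\norm{x}_z$, where $x=(A^*A-\zeta I)^{-1}b$.
\item[(c)] Given $b\in\C^n$, compute $\widehat y$ with $\norm{\widehat y-\Pi_zb}\le\eps\norm{b}$ and $\norm{\widehat y-\Pi_zb}_z\le\eps\norm{b}_z$.
\end{enumerate}
\end{theorem}

No matrix is crowded at many thresholds. This yields a guarantee with no hypothesis on $A$.

\begin{corollary}[Rank and nullspace: Typical thresholds]\label{cor:typical}
For every $A$ and $\delta\in(0,1)$, there is a set $\mathcal E\subset(0,\infty)$ with $\int_{\mathcal E}\mathrm dz/z\le\delta$ such that
\[
\Lambda(z)\le 13\,n\log(\mathrm en)/\delta\quad\text{for all }z\notin\mathcal E.
\]
For these $z$, each task in Theorem~\ref{thm:main} costs $\Ot(\nnz(A)+n^3/\delta^2)$ operations.
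\end{corollary}

For instance, multiply any desired threshold by $\mathrm e^t$, with $t$ uniform on $[0,1]$. The result avoids $\mathcal E$ with probability at least $1-\delta$, and the algorithm needs no knowledge of the spectrum. Exact counts also let us find a singular triplet from its index.

\begin{theorem}[Singular triplets: Runtime]\label{thm:triplet}
Let $\sigma_k>0$ be a simple singular value of $A$, and let $\eps\in(0,1/2)$. Given $k$ and $\Lambda\ge\max(\Lambda_k,n)$, one can compute a unit vector $\widehat v$ in $\Ot(\nnz(A)+n\Lambda^2)$ operations such that, with probability at least $0.9$,
\[
\norm{\widehat v-v_k}\le\eps\qquad\text{and}\qquad\norm{A\widehat v-\sigma_ku_k}\le\eps\sigma_k
\]
for a suitable phase of the pair $(u_k,v_k)$. If $|\log(\sigma_j/\sigma_k)|\ge c|j-k|/n$ for all $j$ and a known constant $c>0$, the cost is $\Ot(\nnz(A)+n^3)$.
\end{theorem}

The last hypothesis holds at every index for the example above, for power-law decay with a fixed exponent, and for geometric decay with $\sigma_1/\sigma_n\ge2$. For $k=n$ we always have $\Lambda_n=O(n/\gamma)$. Thus Theorem~\ref{thm:triplet} is never worse than the runtime bound of \cite{EPN26}, up to logarithms, and only logarithms of the gap multiply $\nnz(A)$.

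The results have limits. They give no near-linear runtime inside a large, tight cluster, where the bounds of \cite{JS19} can be smaller. The count is not certified if the supplied $\Lambda$ is too small. The powers of the logarithm are large and unoptimized, so we make no claim of practical speed. Finally, we analyze a new algorithm and prove nothing further about RLOBPCG.

\subsection{Roadmap}
Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:theory} analyzes them. Section~\ref{sec:app} treats truncated and total least squares.

\section{Algorithms and implementation}\label{sec:alg}
We first turn $A$ into a source of cheap, noisy matrix--vector products. We then build a filter, a linear solver, and an eigenvalue counter from these products.

\subsection{Choice of embedding}\label{sec:embed}
Let $d$ be the smallest power of two above $C\Lambda^2$. Let $S\in\mathbb R^{d\times m}$ be a CountSketch: its columns are independent, and each holds one random sign in a uniformly random position. Let $W$ be the orthogonal $d\times d$ Walsh--Hadamard matrix, and let $D_1,\dots,D_r$ be independent random diagonal sign matrices, with $r=\log_2d$. Compute
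\[
Y\coloneqq WD_r\cdots WD_1SA.
\]
Write $y_i^*$ for the rows of $Y$, and set $B\coloneqq Y^*Y$. The matrix $B$ is not formed. A \emph{sample of size $s$} is the unbiased estimate
\[
\widehat B\coloneqq\frac ds\sum_{t=1}^sy_{i_t}y_{i_t}^*,\qquad i_1,\dots,i_s\text{ independent and uniform}.
\]
Form one sample $G$ of size $\lceil C\sqrt d\log n\rceil$. By Cholesky factorization, find $P$ with $P^*(G+zI)P=I/4$. This preprocessing costs $O(\nnz(A)+n\Lambda^2\log^2\Lambda)$ operations.

For a shift $\zeta$ with $|\zeta|=z$, we work with
\begin{equation}\label{eq:K}
K\coloneqq P^*(B-\zeta I)P\qquad\text{and}\qquad\widehat K\coloneqq P^*(\widehat B-\zeta I)P.
\end{equation}
A product with $K$ costs $O(dn)$ operations. A product with $\widehat K$ costs $O(sn+n^2)$.

\subsection{The recursive filter}\label{sec:filter}
The remaining algorithms use only the following property of $\widehat K$.

\begin{definition}[Noisy product]
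Let $H\in\C^{N\times N}$ be Hermitian. A random matrix $\widehat H$, not necessarily Hermitian, is an \emph{oracle for $H$ with variance $\nu$} if $\E\widehat H=H$ and
\[
\E|y^*(\widehat H-H)x|^2\le\nu\norm{x}^2\norm{y}^2\quad\text{for all }x,y\in\C^N.
\]
A \emph{call} applies a fresh, independent copy of $\widehat H$ to a vector.
\end{definition}

Let $\Theta\ge2$ be a parameter, which will be an upper bound on $\tr|H|^{-1}$. Set
\begin{equation}\label{eq:params}
q\coloneqq50+\lceil2\log\Theta\rceil,\qquad L\coloneqq7+\lceil\log_q\Theta\rceil.
\end{equation}
Then $L\le q-1$ and $q^7\Theta\le q^L\le q^8\Theta$. Define polynomials by
\[
f_0(h)\coloneqq1+\mathrm ih-h^2,\qquad f_{l+1}\coloneqq\psi\circ f_l,\qquad\psi(w)\coloneqq w^{q-1}\,\frac{1+w}2 .
\]
Their randomized versions are
\begin{equation}\label{eq:F}
F_0\coloneqq I+\mathrm i\widehat H^{(1)}\big(I+\mathrm i\widehat H^{(2)}\big),\qquad
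F_{l+1}\coloneqq F_l^{(q)}\cdots F_l^{(2)}\cdot\frac{I+F_l^{(1)}}2,
\end{equation}
where superscripts mark independent copies. By independence, $\E F_l=f_l(H)$. Applying $F_l$ to a vector takes $2q^l$ calls.

Here is the idea behind the construction. The polynomial $f_0$ rotates an eigenvector with eigenvalue $h$ by an angle of about $h$. Rotation alone would preserve noise from all $N$ directions for a long time, forcing us to use large samples. The averaging factor in $\psi$ damps a direction once its angle is appreciable. Since this factor occurs at every level, noise in that direction survives for only about $1/|h|$ calls. The total noise is therefore about $\nu\tr|H|^{-1}$. Averaging takes up only one of every $q$ factors, so all the levels together slow the rotation by just a constant factor.

\subsection{Solving and counting}\label{sec:solvecount}
\paragraph{Solving.}
To approximate $H^{-1}b$, build $F_L$ from the augmented random map
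\begin{equation}\label{eq:aug}
(x,t)\mapsto(\widehat Hx-tb,\,0),\qquad(x,t)\in\C^N\times\C,
\end{equation}
in place of $\widehat H$. Apply it to $(0,1)$. The result has the form $(\widehat x,1)$, and we return $\widehat x$.

\paragraph{Counting.}
Define coefficients $c_j$ by
\begin{equation}\label{eq:cj}
\log(1-\psi(w))-\log(1-w)=\sum_{j\ge1}c_jw^j\qquad(|w|<1),
\end{equation}
using principal logarithms. For a standard complex Gaussian vector $g$, set
\[
Z_l\coloneqq\sum_{j=1}^{q^5}c_j\,g^*F_l^{(j)}\cdots F_l^{(1)}g,\qquad
Z_\star\coloneqq\sum_{\substack{j\le q\\ j\text{ odd}}}\frac{(-1)^{(j-1)/2}}j\,g^*\widehat H^{(j)}\cdots\widehat H^{(1)}g .
\]
Let $\mathcal Z_l$ be the average of $\lceil q^{16-l}\Theta\rceil$ copies of $Z_l$, and let $\mathcal Z_\star$ be the average of $\lceil q^7\Theta\rceil$ copies of $Z_\star$. All copies are independent. As the number of positive eigenvalues of $H$, return the integer nearest to
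\begin{equation}\label{eq:count}
\frac N2+\frac Z\pi,\qquad\text{where }Z\coloneqq\operatorname{Re}\mathcal Z_\star+\sum_{l=0}^{L-1}\operatorname{Im}\mathcal Z_l .
\end{equation}
The expensive levels use few copies. This works because few eigenvalues survive a long filter.

\section{Theory}\label{sec:theory}
Section~\ref{sec:background} recalls three standard facts. Sections~\ref{sec:scalar}--\ref{sec:oracle} analyze the filter for a general oracle, and Section~\ref{sec:prep} analyzes the embedding. The remaining subsections prove the main results.

\subsection{Background: Results for sketching}\label{sec:background}
\begin{fact}[CountSketch \cite{CW17,NN13}]\label{fact:cs}
For any matrix $X$ with $m$ rows, $\E\norm{X^*S^*SX-X^*X}_F^2\le2\norm{X}_F^4/d$.
\end{fact}
Indeed, the error is a sum of uncorrelated terms, one for each pair of rows $x_i^*,x_j^*$. Each has mean square at most $4\norm{x_i}^2\norm{x_j}^2/d$.

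\begin{fact}[Convex concentration {\cite[Thm.~6.10]{BLM13}}]\label{fact:convex}
Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and $a$-Lipschitz, and let $\xi$ be a vector of independent random signs. Then $\mathbb P\{\varphi(\xi)>\E\varphi(\xi)+t\}\le\mathrm e^{-t^2/(8a^2)}$ for $t>0$.
\end{fact}

\begin{fact}[Matrix Chernoff \cite{Tro12}]\label{fact:chernoff}
Let $X_t$ be independent positive semidefinite matrices of order at most $n$, with $\norm{X_t}\le a$ and $\sum_t\E X_t=I$. Then $\mathbb P\{\norm{\sum_tX_t-I}>1/2\}\le2n\,\mathrm e^{-1/(12a)}$.
\end{fact}

\subsection{The scalar filter}\label{sec:scalar}
We use the identity
\begin{equation}\label{eq:para}
\Big|\frac{1+w}2\Big|^2=\frac{1+|w|^2}2-\frac{|1-w|^2}4 .
\end{equation}

\begin{lemma}[Decay]\label{lem:decay}
Let $h\in[-1,1]$ and $0\le l\le L$. Then $|f_l(h)|\le1$. If $q^l|h|\ge q^7$, then $|f_l(h)|\le\mathrm e^{-q}$.
\end{lemma}
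\begin{proof}
Write $w_l=f_l(h)$. The first claim holds because $|w_0|^2=1-h^2+h^4\le1$ and $|\psi(w)|\le|w|^{q-1}$ on the closed unit disk.

On this disk, $|\psi''|\le q(q-1)$. Also, $\psi(1)=1$ and $\psi'(1)=q-1/2$. By Taylor's theorem,
\[
|1-\psi(w)|\ge(q-1)|1-w|\quad\text{if }|w|\le1\text{ and }|1-w|\le q^{-2}.
\]
Let $h\neq0$. Since $|1-w_0|\ge|h|$, there is a first index $l_0$ with $|1-w_{l_0}|>q^{-2}$, and it satisfies $(q-1)^{l_0}|h|\le1$. By \eqref{eq:para}, $|w_{l_0+1}|^2\le\exp(-1/(4q^4))$. Therefore
\[
|w_l|^2\le\exp\big(-(q-1)^{l-l_0-1}/(4q^4)\big)\quad\text{for }l>l_0 .
\]
Now suppose $q^l|h|\ge q^7$. As $l\le q-1$, we have $(q-1)^l|h|\ge q^7/\mathrm e\ge8q^6$. Hence $l>l_0$ and $(q-1)^{l-l_0-1}\ge8q^5$, which gives $|w_l|^2\le\mathrm e^{-2q}$.
\end{proof}

The next lemma splits the sign function into one piece per level.

\begin{lemma}[Sign expansion]\label{lem:sign}
We have $\sum_{j\le q^5}|c_j|\le q^2$. For $1/\Theta\le|h|\le1/2$,
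\[
\Big|\frac\pi2\sign h-\arctan h-\sum_{l=0}^{L-1}\operatorname{Im}\sum_{j=1}^{q^5}c_jf_l(h)^j\Big|\le(q+1)\mathrm e^{-q}.
\]
\end{lemma}
\begin{proof}
The series \eqref{eq:cj} is a logarithm of the polynomial
\[
\chi(w)\coloneqq\frac{1-\psi(w)}{1-w}=1+w+\dots+w^{q-2}+\tfrac12w^{q-1}.
\]
We claim that $\chi$ has no zero with $|w|\le\varrho\coloneqq1+1/(20q^3)$. If $|1-w|\le1/q$, then $|\chi(w)-\chi(1)|\le\varrho^q(q-1)/2<\chi(1)$. If $|1-w|>1/q$, then \eqref{eq:para} gives $|\psi(w)|^2\le\varrho^{2q}-1/(4q^2)<1$. The claim follows.

Factoring $\chi$ over its $q-1$ zeros gives $|c_j|\le q\varrho^{-j}/j$. Hence
\[
\sum_{j\le q^5}|c_j|\le q(1+5\log q)\le q^2,\qquad
\sum_{j>q^5}|c_j|\le\frac{20}q\,\mathrm e^{-q^2/40}\le\mathrm e^{-q}.
\]
For the stated $h$, every $f_l(h)$ lies in the open unit disk. Summing \eqref{eq:cj} over $w=f_0(h),\dots,f_{L-1}(h)$ yields
\[
\sum_{l=0}^{L-1}\operatorname{Im}\sum_{j\ge1}c_jf_l(h)^j=\arg(1-f_L(h))-\arg(1-f_0(h)).
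\]
Here $\arg(1-f_0(h))=\arg(h^2-\mathrm ih)=\arctan h-\frac\pi2\sign h$. Lemma~\ref{lem:decay} gives $|\arg(1-f_L(h))|\le2\mathrm e^{-q}$. Truncating the $L\le q-1$ series completes the proof.
\end{proof}

\subsection{Propagation of noise}
Let $h_1,\dots,h_N$ be the eigenvalues of $H$. We use coordinates in an orthonormal eigenbasis, so functions of $H$ are diagonal. For a diagonal matrix $0\preceq\Omega\preceq I$, say that a random matrix $X$ has \emph{noise profile} $(\alpha,\Omega)$ if
\[
\E|y^*(X-\E X)x|^2\le\alpha\,(y^*\Omega y)(x^*\Omega x)\quad\text{for all }x,y.
\]

\begin{lemma}[Products]\label{lem:prod}
Let $X_1,\dots,X_p$ be independent with noise profile $(\alpha,\Omega)$, and let their means be diagonal contractions. Put $\tau\coloneqq\alpha\tr\Omega$, and assume $p\tau\le1$. Then
\[
X_p\cdots X_1-\E[X_p\cdots X_1]=\sum_{t=1}^p\E[X_p\cdots X_{t+1}]\,(X_t-\E X_t)\,\E[X_{t-1}\cdots X_1]+R.
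\]
The $p+1$ terms on the right are centered and uncorrelated, and $R$ has noise profile $(p^2\tau\alpha,\Omega)$. In particular, the product has noise profile $(2p\alpha,\Omega)$.
\end{lemma}
\begin{proof}
Write $X_t=\E X_t+\Delta_t$ and expand. There is one term for each set of positions at which $\Delta_t$ is chosen. Terms for different sets are uncorrelated, by independence. For any diagonal contraction $T$ and fixed $x$,
\[
\E\big[(T\Delta_tx)^*\Omega(T\Delta_tx)\big]\le\sum_j\Omega_{jj}\,\E|e_j^*\Delta_tx|^2\le\alpha\tr(\Omega^2)\,x^*\Omega x\le\tau\,x^*\Omega x .
\]
Consider a term with $r$ noise factors. Apply the profile bound to its leftmost noise factor and the last display to each of the others. The term has profile $(\tau^{r-1}\alpha,\Omega)$. Finally, $\sum_{r\ge2}\binom pr\tau^{r-1}\le p^2\tau$.
\end{proof}

Let $\ell(h)$ be the least integer $l\ge0$ with $q^l|h|\ge q^7$, and put $\ell(0)=\infty$. Call $h$ \emph{damped at level $l$} if $l\ge\ell(h)$. Define
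\[
\omega_l(h)\coloneqq\min\big(1,q^{\ell(h)-l}\big),\qquad\Omega_l\coloneqq\omega_l(H),\qquad\alpha_l\coloneqq4\nu(q+1)^l .
\]
The following bound is the core of the paper.

\begin{proposition}[The filter damps its own noise]\label{prop:noise}
Assume $\norm H\le1$ and $\sum_j\min(\Theta,1/|h_j|)\le2\Theta$. Let the oracle have variance $\nu\le q^{-14}/\Theta$. For $0\le l\le L$, the matrix $F_l$ has noise profile $(\alpha_l,\Omega_l)$, and
\begin{equation}\label{eq:traces}
\tr\Omega_l\le2q^{8-l}\Theta,\qquad\alpha_l\tr\Omega_l\le q^{-5}.
\end{equation}
\end{proposition}
\begin{proof}
Since $q^l\le q^8\Theta$ and $q^{\ell(h)}\le q^8/|h|$, we have $q^l\omega_l(h)\le q^8\min(\Theta,1/|h|)$. This gives the first bound in \eqref{eq:traces}. The second follows from $\alpha_l\le11\nu q^l$ and $q\ge22$.

We establish the profile by induction. At level zero, $\Omega_0=I$ and
\[
F_0-f_0(H)=\mathrm i(\widehat H^{(1)}-H)(I+\mathrm i\widehat H^{(2)})-H(\widehat H^{(2)}-H).
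\]
The two terms are uncorrelated. The hypothesis implies $N\le2\Theta$, so $\E\norm{(I+\mathrm i\widehat H)x}^2\le(2+N\nu)\norm x^2\le3\norm x^2$. Thus $F_0$ has profile $(4\nu,I)$.

Assume the claim at level $l<L$. Apply Lemma~\ref{lem:prod} to the $q$ factors of $F_{l+1}$ in \eqref{eq:F}, with $\tau\le q^{-5}$. The noise in the first factor is half that of $F_l$. With $w_j\coloneqq f_l(h_j)$, we obtain
\[
\E|y^*(F_{l+1}-\E F_{l+1})x|^2\le\alpha_l\sum_{i,j}(s_{ji}+q^{-3})\,\omega_l(h_j)|y_j|^2\,\omega_l(h_i)|x_i|^2,
\]
where
\[
s_{ji}\coloneqq\frac14|w_j|^{2(q-1)}+\sum_{t=2}^q|w_j|^{2(q-t)}\,|w_i|^{2(t-2)}\,\Big|\frac{1+w_i}2\Big|^2 .
\]
Regard the first term as $t=1$. All $q$ terms are at most one. By Lemma~\ref{lem:decay}, an eigenvalue that is damped at level $l$ has $|w|\le\mathrm e^{-q}$. There are four cases.
\begin{itemize}
\item If neither $h_i$ nor $h_j$ is damped, then $s_{ji}\le q$.
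\item If only $h_j$ is damped, each term with $t<q$ is at most $\mathrm e^{-2q}$. So $s_{ji}\le1+q\mathrm e^{-2q}$.
\item If only $h_i$ is damped, the first two terms sum to at most $3/4$, and each other term is at most $\mathrm e^{-2q}$. Again $s_{ji}\le1+q\mathrm e^{-2q}$.
\item If both are damped, every term is at most $\mathrm e^{-2q}$. So $s_{ji}\le q\mathrm e^{-2q}$.
\end{itemize}
Let $\theta_j=1/q$ if $h_j$ is damped at level $l$, and let $\theta_j=1$ otherwise. Since $q\mathrm e^{-2q}+q^{-3}\le1/q$, all four cases give
\[
s_{ji}+q^{-3}\le(q+1)\theta_i\theta_j .
\]
As $\omega_{l+1}(h_j)=\theta_j\omega_l(h_j)$, this is the claim at level $l+1$.
\end{proof}

\subsection{Solving and counting with noisy products}\label{sec:oracle}
\begin{proposition}[Solving and counting]\label{prop:oracle}
Let $H$ be Hermitian and invertible, with $\norm H\le1/2$ and $\tr|H|^{-1}\le\Theta$. Let the oracle have variance $\nu\le q^{-14}/(2\Theta)$.
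\begin{enumerate}
\item[(i)] The solver of Section~\ref{sec:solvecount} makes at most $2q^8\Theta$ calls, and $\E\norm{\widehat x-H^{-1}b}^2\le\frac14\norm{H^{-1}b}^2$.
\item[(ii)] The counter makes $O(q^{22}\Theta)$ calls. It returns the number of positive eigenvalues of $H$ with probability at least $0.999$.
\end{enumerate}
\end{proposition}
\begin{proof}
The hypotheses give $N\le\Theta$ and $|h_j|\ge1/\Theta$. So every $h_j$ is damped at level $L$.

(i) Let $x_\star=H^{-1}b$, which we may assume is nonzero. Change coordinates from $(x,t)$ to $(e,\rho)=(x-tx_\star,\,t\norm{x_\star})$. The map \eqref{eq:aug} becomes
\[
(e,\rho)\mapsto\Big(He+(\widehat H-H)\big(e+\rho\,x_\star/\norm{x_\star}\big),\ 0\Big).
\]
This is an oracle for $H\oplus0$ with variance $2\nu$, so Proposition~\ref{prop:noise} applies. The recursion \eqref{eq:F} commutes with changes of coordinates. In the new coordinates, the input is $(-x_\star,\norm{x_\star})$ and the output is $(\widehat x-x_\star,\norm{x_\star})$. Splitting the error into mean and noise gives
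\[
\E\norm{\widehat x-x_\star}^2\le\norm{f_L(H)x_\star}^2+2\norm{x_\star}^2\,\alpha_L\tr\Omega_L\le(\mathrm e^{-2q}+2q^{-5})\norm{x_\star}^2 .
\]

(ii) Let $n_+$ be the number of positive eigenvalues. The products in $Z_l$ and $Z_\star$ have means $f_l(H)^j$ and $H^j$. By Lemma~\ref{lem:sign} and the Taylor series of $\arctan$,
\[
|\E Z-\pi(n_+-N/2)|\le\Theta\big((q+1)\mathrm e^{-q}+2^{-q}\big)\le1/2 .
\]

Next we bound the variance. Let $X$ be a product of $j\le q^5$ independent copies of $F_l$. By Lemma~\ref{lem:prod} and \eqref{eq:traces}, it has profile $(2j\alpha_l,\Omega_l)$. Conditioning on $g$ and using $\E(g^*\Omega_lg)^2\le2(\tr\Omega_l)^2$, we find
\[
\operatorname{Var}(g^*Xg)\le\sum_i|f_l(h_i)|^{2j}+4j\alpha_l(\tr\Omega_l)^2\le(\tr\Omega_l+1)+4\tr\Omega_l\le11q^{8-l}\Theta .
\]
The middle step holds because at most $\tr\Omega_l$ eigenvalues are undamped, while the others contribute at most $N\mathrm e^{-2q}\le1$. Standard deviations are subadditive, so Lemma~\ref{lem:sign} gives $\operatorname{Var}Z_l\le11q^{12-l}\Theta$. Hence $\operatorname{Var}\mathcal Z_l\le11q^{-4}$.

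The same argument with the profile $(\nu,I)$ shows that each quadratic form in $Z_\star$ has variance at most $N+4q\nu N^2\le2\Theta$. Hence $\operatorname{Var}\mathcal Z_\star\le2q^{-5}$. In total, $\operatorname{Var}Z\le11q^{-3}<10^{-3}$.

By Chebyshev's inequality, $|Z-\pi(n_+-N/2)|\le3/2<\pi/2$ with probability at least $0.999$. On this event, \eqref{eq:count} rounds to $n_+$. Level $l$ uses $2q^{5+l}\lceil q^{16-l}\Theta\rceil\le4q^{21}\Theta$ calls, and there are fewer than $q$ levels.
\end{proof}

\subsection{Analysis of the embedding}\label{sec:prep}
\begin{lemma}[Preprocessing]\label{lem:prep}
Assume $\Lambda\ge\Lambda(z)$. For suitable constants in Section~\ref{sec:embed} and an absolute constant $\beta$, the following hold together with probability at least $0.995$:
\begin{gather}
-\tfrac14|M-zI|\preceq B-M\preceq\tfrac14|M-zI|,\label{eq:E1}\\
\norm{Yx}_{\ell_4}\le\beta d^{-1/4}\norm{Yx}\quad\text{for all }x\in\C^n,\label{eq:E2}\\
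\tfrac12B\preceq G\preceq\tfrac32B.\label{eq:E3}
\end{gather}
\end{lemma}
\begin{proof}
We have $B=A^*S^*SA$. The matrix $X=A|M-zI|^{-1/2}$ satisfies $\norm X_F^2\le\Lambda$. Fact~\ref{fact:cs} and Markov's inequality give \eqref{eq:E1} with probability $0.999$.

For \eqref{eq:E2}, we follow \cite{AiL09}. For a subspace $\mathcal U\subset\C^d$ of dimension at most $n$, let $\kappa(\mathcal U)\le1$ be the largest $\ell_4$ norm of a unit vector in $\mathcal U$. Fix a unit vector $y\in\mathcal U$, and put $\varphi(\xi)=\norm{W\operatorname{diag}(\xi)y}_{\ell_4}$. Riesz--Thorin interpolation gives $\norm W_{\ell_{4/3}\to\ell_4}\le d^{-1/4}$. By H\"older's inequality, the seminorm $\varphi$ is Lipschitz with constant $d^{-1/4}\kappa(\mathcal U)$. For random signs, a fourth-moment computation gives $\E\varphi(\xi)\le(3/d)^{1/4}$.

Apply Fact~\ref{fact:convex} to each point of a $1/2$-net of the unit sphere of $\mathcal U$ with at most $5^{2n}$ points. Since $d\ge Cn^2$ with $C$ large, we get
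\[
\E\,\kappa(WD_1\mathcal U)\le3d^{-1/4}+C'\sqrt n\,d^{-1/4}\kappa(\mathcal U)\le3d^{-1/4}+\tfrac12\kappa(\mathcal U).
\]
Iterating $\log_2d$ times from $\mathcal U=\operatorname{range}(SA)$ yields $\E\,\kappa(\operatorname{range}Y)\le7d^{-1/4}$. Markov's inequality gives \eqref{eq:E2} with probability $0.999$.

Finally, let $Q$ be an orthonormal basis for $\operatorname{range}Y$. Under \eqref{eq:E2}, each row of $Q$ has squared norm at most $\beta^2d^{-1/2}$. In a sample of size $s$ from the rows of $Q$, each summand therefore has norm at most $\beta^2\sqrt d/s$. Fact~\ref{fact:chernoff} gives \eqref{eq:E3} with probability $0.999$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Condition on \eqref{eq:E1}--\eqref{eq:E3}, and let $|\zeta|=z$. We first verify the hypotheses of Proposition~\ref{prop:oracle}.

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $B$. The functions $\lambda\mapsto\lambda\pm\frac14|\lambda-z|$ are increasing. So \eqref{eq:E1} and Weyl's monotonicity theorem give
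\begin{equation}\label{eq:weyl}
|\mu_j-\lambda_j|\le\tfrac14|\lambda_j-z|.
\end{equation}
Since $|\mu_j-\zeta|\ge|\mu_j-z|$, it follows that $\sum_j(\mu_j+z)/|\mu_j-\zeta|\le\frac53\Lambda$.

Put $T=(B+zI)^{1/2}P$. By \eqref{eq:E3}, $\frac16I\preceq T^*T\preceq\frac12I$. Also $K=T^*(B-\zeta I)(B+zI)^{-1}T$. Hence
\[
\norm K\le\tfrac12\qquad\text{and}\qquad\sum_j\sigma_j(K)^{-1}\le10\Lambda .
\]
By Cauchy--Schwarz, \eqref{eq:E2}, and $\norm{YP}\le1$, a sample of size $s$ satisfies
\[
\E|y^*(\widehat K-K)x|^2\le\frac ds\,\norm{YPy}_{\ell_4}^2\norm{YPx}_{\ell_4}^2\le\frac{\beta^4}s\norm x^2\norm y^2 .
\]
Take $\Theta=20\Lambda$ and $s=\lceil2\beta^4q^{14}\Theta\rceil$. One call then costs $\Ot(n\Lambda)$ operations. Each algorithm in Proposition~\ref{prop:oracle} costs $\Ot(n\Lambda^2)$.

\paragraph{Part (a).}
For $\zeta=z$, the matrix $K$ is Hermitian and congruent to $B-zI$. By \eqref{eq:weyl}, it has exactly $\rank_z(A)$ positive eigenvalues. Apply Proposition~\ref{prop:oracle}(ii) with $H=K$. Only the product $SA$ reads $A$.

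\paragraph{Part (b).}
Use the Hermitian matrix $H=\left[\begin{smallmatrix}0&K\\K^*&0\end{smallmatrix}\right]$, which has $\tr|H|^{-1}\le\Theta$. The corresponding dilation of $\widehat K$ is an oracle with the same variance bound. Apply Proposition~\ref{prop:oracle}(i) repeatedly to the current residual, computed exactly in $O(dn)$ operations. After $p$ rounds, we have solved a system with matrix $K$ to relative root-mean-square (RMS) error $2^{-p}$. By \eqref{eq:E1} and \eqref{eq:E3}, the norms $\norm{P^{-1}x}$ and $\norm x_z$ agree up to absolute constants. We can therefore solve systems with matrix $B-\zeta I$ to relative RMS error $C2^{-p}$ in $\norm\cdot_z$.

To pass from $B$ to $M$, start from $x_0=0$ and iterate
\[
x_{i+1}=x_i+(B-\zeta I)^{-1}\big(b-(M-\zeta I)x_i\big).
\]
Let $D=|M-\zeta I|$ and $\norm x_D^2=x^*Dx$. Then
\begin{equation}\label{eq:norms}
|M-zI|\preceq D\preceq M+zI\preceq\Lambda D .
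\end{equation}
We can write $M-\zeta I=D^{1/2}UD^{1/2}$ with $U$ unitary, and $B-M=D^{1/2}ED^{1/2}$ with $\norm E\le1/4$. An exact step multiplies $D^{1/2}(x_i-x)$ by $(U+E)^{-1}E$, whose norm is at most $1/3$. In particular, the exact correction has $D$-norm at most $\frac43\norm{x_i-x}_D$.

By \eqref{eq:norms}, taking $p=O(\log\Lambda)$ computes this correction with RMS error at most $\frac16\norm{x_i-x}_D$. Each step then halves the RMS error. After $O(\log(\Lambda/\eps'))$ steps,
\begin{equation}\label{eq:rms}
\big(\E\norm{\widehat x-x}_z^2\big)^{1/2}\le\eps'\norm x_z .
\end{equation}
Each step costs $O(\nnz(A))+\Ot(n\Lambda^2)$. Markov's inequality with $\eps'=\eps/20$ proves (b). Note that one preprocessing step gives \eqref{eq:rms} for every $b$ and every $\zeta$ with $|\zeta|=z$.

\paragraph{Part (c).}
Let $X=(M-zI)(M+zI)^{-1}$. Its eigenvalues have modulus in $[1/\Lambda,1]$, and $\Pi_z=(I-\sign X)/2$. For a step $\eta\in(0,1]$ and nodes $t_j=\mathrm e^{j\eta}$, Poisson summation gives, for real $\xi\neq0$,
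\[
\frac\eta\pi\sum_{j\in\mathbb Z}\Big(\frac{t_j}{\xi-\mathrm it_j}+\frac{t_j}{\xi+\mathrm it_j}\Big)
=\sign(\xi)\,\frac\eta\pi\sum_{j\in\mathbb Z}\operatorname{sech}(j\eta-\log|\xi|)
=\sign(\xi)+O(\mathrm e^{-\pi^2/\eta}).
\]
Take $\eta=c/\log(1/\eps)$, and keep the terms with $|j|\eta\le\log(C\Lambda/\eps)$. This gives $O(\log^2(\Lambda/\eps))$ terms and error at most $\eps$ on the spectrum of $X$. The error matrix commutes with $M$, so its operator norm is at most $\eps$ for both $\norm\cdot$ and $\norm\cdot_z$.

For real $t$, put $\zeta=z(1+\mathrm it)/(1-\mathrm it)$. Then $|\zeta|=z$ and
\[
t(X-\mathrm itI)^{-1}b=\frac t{1-\mathrm it}\big(b+(z+\zeta)x\big),\qquad x=(M-\zeta I)^{-1}b .
\]
So each term needs one solve from part (b). By \eqref{eq:norms}, $\norm x_z\le\Lambda z^{-1/2}\norm b$. By \eqref{eq:rms}, each computed term has RMS error at most $2\eps'\Lambda\sqrt z\,\norm b$ in $\norm\cdot_z$. Choose $\eps'=c\eps/(\Lambda\log^2(\Lambda/\eps))$. With probability $0.999$, the total error from the solves is then at most $\eps\sqrt z\,\norm b$ in $\norm\cdot_z$. Since $\sqrt z\,\norm\cdot\le\norm\cdot_z$, both bounds in (c) follow. \qed

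\subsection{Proof of Corollary~\ref{cor:typical}}
Write $t=\log z$ and $t_j=\log\lambda_j\in[-\infty,\infty)$. The $j$th term of $\Lambda(z)$ is $\coth(|t-t_j|/2)$, and
\begin{equation}\label{eq:coth}
2/r\le\coth(r/2)\le1+2/r\qquad(r>0).
\end{equation}
Call $t$ exceptional if, for some $r>0$, the interval $[t-r,t+r]$ contains more than $6nr/\delta$ of the $t_j$. By the Hardy--Littlewood maximal inequality, with constant $3$, the exceptional points have measure at most $\delta$. At any other $t$, the $i$th nearest $t_j$ lies at distance at least $i\delta/(6n)$. Hence
\[
\Lambda(z)\le n+\frac{12n}\delta\sum_{i=1}^n\frac1i\le\frac{13n\log(\mathrm en)}\delta .
\]
The runtime follows from Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:triplet}}
We keep the notation $t_j=\log\lambda_j$. A sparse subspace embedding \cite{Coh16} gives, with probability $0.99$, a matrix $G_0$ with $\frac12M\preceq G_0\preceq2M$. This costs $O((\nnz(A)+n^3)\log n)$ operations. The $k$th eigenvalue of $G_0$ determines an interval of length $2$ containing $t_k$.

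\paragraph{Locating the singular value.}
While the interval has length $r>1/(10\Lambda)$, draw $t$ uniformly from its middle third. The value of $\rank_{\mathrm e^t}(A)$ tells us on which side of $t$ the point $t_k$ lies. The search ends after $O(\log\Lambda)$ rounds.

We must bound $\Lambda(\mathrm e^t)$. If $|t_j-t_k|>2r$, then $|t_j-t|\ge|t_j-t_k|/2$. Since $\coth(a/2)\le2\coth a$ for $a>0$, these indices contribute at most $2\Lambda$. By \eqref{eq:coth}, the number of remaining indices is at most $1+r\Lambda\le11r\Lambda$. Apply the proof of Corollary~\ref{cor:typical} to those indices, with $\delta=r\delta'/3$. With probability at least $1-\delta'$,
\[
\Lambda(\mathrm e^t)\le C\Lambda\log(\mathrm en)/\delta'.
\]
Take $\delta'=c/\log\Lambda$. In each round, run Theorem~\ref{thm:main}(a) with this bound $O(\log\Lambda)$ times and take the majority. All rounds are correct with probability at least $0.98$, at a total cost of $\Ot(\nnz(A)+n\Lambda^2)$.

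\paragraph{Extracting the vector.}
Extend the final interval by $1/(10\Lambda)$ on each side, and call the new endpoints $\log z_-$ and $\log z_+$. Their distances from $t_k$ lie in $[1/(10\Lambda),1/(5\Lambda)]$. By \eqref{eq:coth}, every other $t_j$ is at least $2/\Lambda$ from $t_k$. Consequently,
\[
\Pi_{z_+}-\Pi_{z_-}=v_kv_k^*\qquad\text{and}\qquad\Lambda(z_\pm)\le23\Lambda .
\]
Let $b=(G_0+z_-I)^{-1/2}g$, with $g$ standard complex Gaussian. Then $v_k^*b$ is Gaussian with variance at least $1/(3\lambda_k)$. With probability $0.99$, we have both $|v_k^*b|\ge c/\sigma_k$ and $\norm b_{\lambda_k}\le C\sqrt n$.

Use Theorem~\ref{thm:main}(c) twice, with accuracy $c\eps/\sqrt n$, to approximate $(\Pi_{z_+}-\Pi_{z_-})b$. The result is $(v_k^*b)(v_k+e)$ with $\norm e_{\lambda_k}\le\eps\sigma_k/4$. Normalizing gives both stated bounds. The failure probabilities sum to less than $0.1$.

Finally, if $|\log(\sigma_j/\sigma_k)|\ge c|j-k|/n$ for all $j$, then \eqref{eq:coth} gives $\Lambda_k=O(n\log n)$. \qed

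\section{Application: Truncated and total least squares}\label{sec:app}
For a right-hand side $a\in\C^m$, the truncated-SVD solution at threshold $z$ is
\[
x_z\coloneqq\sum_{\lambda_j>z}\frac{u_j^*a}{\sigma_j}\,v_j .
\]
This is the vector returned by a pseudoinverse with cutoff $\sqrt z$, or by principal component regression.

\begin{corollary}[Truncated SVD: Runtime]
In the setting of Theorem~\ref{thm:main}, one can compute $\widehat x$ with $\norm{\widehat x-x_z}_z\le\eps\norm a$ in $\Ot(\nnz(A)+n\Lambda^2)$ operations, with probability at least $0.99$. For $z$ outside the set $\mathcal E$ of Corollary~\ref{cor:typical}, the cost is $\Ot(\nnz(A)+n^3/\delta^2)$.
\end{corollary}
\begin{proof}
We use the series from \cite{FMMS16}. Let $p=\lceil\log_2(4/\eps)\rceil$ and
\[
y=\sum_{i=1}^pz^{i-1}(M+zI)^{-i}A^*a .
\]
For $\lambda>z$, the sum $\sum_{i\le p}z^{i-1}(\lambda+z)^{-i}$ approximates $1/\lambda$ to relative error $2^{-p}$. Hence $\norm{(I-\Pi_z)y-x_z}_z\le2^{-p}\sqrt2\,\norm a\le\frac\eps2\norm a$.

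The terms of $y$ come from $p$ successive solves with $\zeta=-z$. Each has $z$-norm at most $\norm a$, and $z(M+zI)^{-1}$ is a contraction in this norm. Perform the solves and one projection to relative accuracy $c\eps/p^2$, using a single preprocessing step. This adds an error of at most $\frac\eps2\norm a$. By \eqref{eq:rms}, the failure probability after preprocessing can be made smaller than $0.005$ at logarithmic cost.
\end{proof}

The total least-squares solution is read off from the minimum right singular vector of $[A\ \ a]$. Theorem~\ref{thm:triplet} computes that vector in $\Ot(\nnz([A\ \ a])+n^3)$ operations whenever this augmented matrix is tall and its smallest singular value meets the theorem's spacing hypothesis.

\section{Conclusion}
At typical thresholds, the exact numerical rank of any tall matrix, a projection onto its numerical nullspace, and a truncated-SVD solution each cost the same as least squares, up to logarithmic factors. The same holds for any one singular triplet whose neighbors are not more crowded than evenly spaced values. The gain comes from matching the lifetime of sampling noise in each direction to that direction's distance from the threshold.

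We leave three questions open. Can a different filter reduce the logarithmic factors enough to compete with the SVD in practice? Is the method stable in floating-point arithmetic? Can fast matrix multiplication lower the $n^3$ term, as it does for least squares?

\end{document}
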